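# Learning from Similarity-Confidence Data on Arbitrary Pair Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity-confidence (Sconf) learning trains a binary classifier from pairs of instances, each annotated with the probability that its members share a class. The known estimation error bound for $n$ disjoint pairs has order $\theta^{-1}\sqrt{d/n}$, where $d$ measures model complexity and $\theta$ is the gap between the class priors. We let the pairs be the edges of any fixed graph and characterize learnability by site percolation on that graph, with no logarithmic slack. If each instance may be used in at most $D$ pairs, the optimal number of confidences for error $\epsilon$ and failure probability $\delta$ is

$$
\Theta\left(\Big(\frac{d+\ln(1/\delta)}{\epsilon^2}+\frac{\ln(1/\delta)}{\theta^2}\Big)\Big(1+\frac1{D^2\max\{\epsilon,\theta\}^2}\Big)\right).
$$

Suitably overlapping pairs thus remove the factor $1/\theta$ from the error with the same number of annotations. For disjoint pairs, we also replace $1/\theta$ by a distribution-dependent factor that is never larger. The class prior need not be known.

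## 1 Introduction

Weakly supervised learning replaces class labels by annotations that are cheaper or less sensitive. In *similarity-confidence learning*, introduced by Cao et al. [1], an annotator reports the probability that two instances have the same label. Cao et al. construct an unbiased risk estimator from $n$ disjoint pairs and a known class prior. For models with Rademacher complexity $O(\sqrt{d/n})$, their Theorem 4 gives

$$
R(\hat g)-R(g^*)\lesssim\frac1{|\pi_+-\pi_-|}\sqrt{\frac{d+\ln(1/\delta)}n}.\tag{1}
$$

With class proportions of 51% and 49%, this asks for 2500 times as many annotations as the supervised bound, apart from constants. In this paper, we determine how much of this cost is necessary. The answer depends on how the pairs overlap.

The contributions are as follows.

- For every pair graph, we define an effective sample size through site percolation and prove a lower bound in terms of it (Section 4).
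- We give a matching learner (Section 5). For the 0-1 loss and other symmetric losses, it covers every graph. For general bounded losses, it also needs $\ln(1/\delta)/\epsilon^2$ disjoint edges.
- In the sampling model of [1], we replace $1/|\pi_+-\pi_-|$ by a factor that is never larger. Under the 0-1 loss, it equals one when the model contains the Bayes classifier (Section 5.4).
- We find the optimal number of confidences under every degree constraint, together with an explicit optimal graph (Section 6). Without a degree constraint, $n$ confidences attain the supervised rate once $n\gtrsim\ln(1/\delta)/(\pi_+-\pi_-)^2$. Below this order, (1) is vacuous.

## 2 Related Work

**Similarity-based learning.** The unbiased estimators of [1, 2, 3] all divide by $\pi_+-\pi_-$. Tate et al. [4] avoid this division by collecting a second annotation, the confidence difference, for each pair. Bao et al. [5] use independent pairs with hard similarity labels. They fit a product model, obtain a rate $n^{-1/4}$ up to a swap of the classes, and then orient the classifier using the identity of the majority class. We follow their plan of finding a direction first and its sign later.

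**Dependent pairs.** London et al. [6] study prediction of a binary relation from the edges of a graph, with bounds that worsen as the maximum degree grows. In our problem, large degrees are necessary for the best worst-case rate.

**Samples with a hidden sign.** Zhang and Weinberger [7] and Karagulyan and Ndaoud [8] estimate a Euclidean mean when runs of samples share an unknown sign. The function $\psi_t$ below has the shape of their rates. Their estimators are spectral, whereas we must handle general function classes, unequal groups, and an unknown scale in each group.

## 3 Preliminaries

This section fixes the setting and defines the effective sample size. All proofs are in the appendices. The letters $c,C$ and the relations $\lesssim,\asymp$ involve universal constants only. As usual, suprema are assumed measurable and optimizers are assumed to exist.

### 3.1 Ordinary Classification Problem

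Let $(x,y)$ be random in $\mathcal X\times\{\pm1\}$, with priors $\pi_\pm=\mathbb P(y=\pm1)$. For a loss $\ell$ and a model $\mathcal G$, put $R(g)=\mathbb E\,\ell(g(x),y)$, and let $g^*$ minimize $R$ over $\mathcal G$. Similarities are unchanged when the classes are swapped, so we call the majority class positive.

We say that $(\mathcal G,\ell)$ has *complexity* $d\ge1$ if its losses lie in $[0,1]$ and

$$
\mathbb E\sup_{g\in\mathcal G}\frac1k\sum_{i=1}^k\sigma_i\,\ell(g(x_i),y)\le\sqrt{d/k}\tag{2}
$$

for all $k$, both $y$, and every law of the i.i.d. points $x_i$. The $\sigma_i$ are Rademacher signs.

For a rescaled Lipschitz loss, (2) follows from the standing assumption $\mathfrak R_k(\mathcal G)\le C_{\mathcal G}/\sqrt k$ of [1], taken uniformly over marginals. For the 0-1 loss, it holds with $d$ of the order of the VC dimension. The loss is *symmetric* if $\ell(\cdot,+1)+\ell(\cdot,-1)$ is constant.

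### 3.2 Generation of Sconf Data on a Graph

Fix a simple graph $\Gamma=(V,E)$ with $n$ edges. Draw instances $x_v$, $v\in V$, independently from the marginal. The learner sees these instances and

$$
s_{uv}=\mathbb P(y_u=y_v\mid x_u,x_v),\qquad uv\in E,
$$

where the labeled examples are independent. The setting of [1] is the case of $n$ disjoint edges. Write

$$
z_{uv}=2s_{uv}-1,\qquad m(x)=\mathbb E[y\mid x],\qquad q=\mathbb E|m(x)|\ge\pi_+-\pi_-,
$$

$$
a_g=\tfrac12\big(\ell(g,+1)+\ell(g,-1)\big),\qquad b_g=\ell(g,-1)-\ell(g,+1),\qquad\mathcal B=\{b_g:g\in\mathcal G\}\cup\{1\}.
$$

Let $Q$ be the law of $(x,\operatorname{sign}m(x))$ when the marginal is reweighted by $|m|/q$. For a signed measure $Z$, put $Z[f]=\int yf(x)\,dZ$. The norm $\|\cdot\|$ of a functional is its largest absolute value on $\mathcal B$.

**Lemma 1.** We have $z_{uv}=m(x_u)m(x_v)$ and

$$
R(g)=\mathbb E\,a_g(x)-\tfrac q2\,Q[b_g].\tag{3}
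$$

If $u$ and $v$ are joined by a path of odd length whose edges have $z\ne0$, the data determine $m(x_u)m(x_v)$, which we again denote by $z_{uv}$.

Identity (3) is the even–odd factorization of a loss [9].

### 3.3 Effective Sample Size

For a graph $H$, a number $t\in(0,1]$ and real $k\geq0$, define

$$
\psi_t(k)=k\min\{1,kt^2\},\qquad I(H,t)=\sum_{\text{components }F\text{ of }H}\psi_t(|F|-1),
$$

where $|F|$ counts vertices. An instance with $m(x)=0$ makes all its edges uninformative, so it effectively deletes a vertex. Let $\Gamma_p$ be the subgraph obtained by keeping each vertex independently with probability $p$.

**Definition 1.** The *effective sample size* $n_{\rm eff}(\Gamma,t,\delta)$ is the largest $u$ such that

$$
\mathbb P\big(I(\Gamma_p,t/p)\ge p^2u\big)\ge1-\delta\qquad\text{for all }p\in[t,1].
$$

Taking $p=1$ shows that $n_{\rm eff}\le I(\Gamma,t)\le\min\{n,|V|\}$. From now on, $\epsilon,\theta\in(0,1]$, $\delta\in(0,1/16]$, and

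$$
L=\ln\frac1\delta,\qquad t=\max\{\epsilon,\theta\},\qquad t_0=\min\{\epsilon,\theta\},\qquad\Lambda=\frac{d+L}{\epsilon^2}+\frac L{\theta^2}.
$$

Note that $\Lambda t^2\ge d+L$ and $\Lambda t_0^2\ge L$.

## 4 Failure of Learning with a Small Effective Sample Size

We begin with the negative result.

**Theorem 1.** For each integer $d\ge1$, there is a model of complexity $d$ under the 0-1 loss with the following property. If $n_{\rm eff}(\Gamma,t,\delta)<c\Lambda$, then for every learner some distribution with $\pi_+-\pi_-=\theta/4$ satisfies

$$
\mathbb P\big(R(\hat g)-R(g^*)>\epsilon/40\big)>\delta^2.
$$

The learner may be randomized, know the class prior, and output any classifier.

The model is $\{\pm1\}$-valued, so its loss agrees with the Lipschitz loss $|g(x)-y|/2$. The next section shows that $\Lambda$ is the correct threshold.

## 5 Learning from Sconf Data on a Graph

We convert the confidences into blocks of labeled points, whose labels are known up to one sign per block. We first describe estimation from such blocks, and then the conversion.

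### 5.1 Estimation from Blocks with Unknown Signs

Fix $h\in(0,1]$. Block $j$ consists of two halves $A_j,A_j'$, each with $k_j\le h^{-2}$ points. All points are independent, and those in block $j$ have law $Q_j$. Put

$$
K=\sum_jk_j^2,\qquad\beta_j=\|Q_j-Q\|_{\rm TV},\qquad\beta^2=\frac1K\sum_jk_j^2\beta_j^2,
$$

where $\|Z\|_{\rm TV}$ is the total mass of $|Z|$. For $|f|\le1$, define

$$
S_j(f)=\sum_{i\in A_j}y_if(x_i),\qquad\Phi_j(f)=\operatorname{Im}\prod_{i\in A_j}\Big(1+\frac{\mathrm i\,y_if(x_i)}{\sqrt{k_j}}\Big),
$$

and define $S_j',\Phi_j'$ on $A'_j$ in the same way. The complex product is borrowed from McLeish's proof of the martingale central limit theorem [10]. It is bounded, and its mean depends only on $Q_j[f]$. These two properties let us avoid logarithmic factors.

Split the blocks into families $J_1,J_2,J_3$ with $K_i=\sum_{j\in J_i}k_j^2\ge K/4$, and proceed as follows.

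1. Let $T(f)=K_1^{-1}\sum_{J_1}k_j\Phi_j(f)\Phi'_j(f)$. Take the smallest $\hat\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\max_{b\in\mathcal B}T(\hat\lambda b)\ge h^2/100$, or $\hat\lambda=1$ if there is none. Let $\hat f$ maximize $T$ over $\hat\lambda\mathcal B$.
2. Let $M(b)=K_2^{-1}\sum_{J_2}\sqrt{k_j}\,\Phi_j(\hat f)S'_j(b)$, and let $w$ maximize $|M|$ over $\mathcal B$.
3. Let $U=K_3^{-1}\sum_{J_3}S_j(w)S'_j(w)$ and $\hat u=\sqrt{\max\{U,0\}}$. Output
$$
\hat\mu(b)=\operatorname{sign}(M(1))\,\hat u\,\frac{M(b)}{|M(w)|}.
$$

Whenever a step here or below is undefined, output $\hat\mu=0$. Always $\|\hat\mu\|\le1$. The output is unchanged if all labels of a block are flipped, even in a data-dependent way.

**Lemma 2.** Put $\gamma=\|Q\|$, $\eta=\beta+\sqrt{(d+L)/(Kh^2)}$ and $\eta_0=\beta+\sqrt{L/(Kh^2)}$. There is a universal $C_0$ such that, if

$$
Kh^4\ge C_0(d+L)\qquad\text{and}\qquad Q[1]\ge C_0\eta_0,
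$$

then $\|\hat\mu-Q\|\lesssim\eta+h\,\mathbf 1\{\gamma<h\}$ with probability at least $1-\delta/2$.

### 5.2 Risk Estimator with Sconf Data

Let $A$ and $C_*$ be large universal constants. The learner is given $\epsilon,\delta,d$ and a lower bound $\theta$ on $\pi_+-\pi_-$.

**Removing uninformative edges.** Let $H$ consist of the edges with $z\neq0$. Find the largest $\hat p\in[t,1]$ with $I(H,t/\hat p)\ge C_*\hat p^2\Lambda$. For the remaining steps, replace $(\epsilon,\theta)$ by $(\epsilon/\hat p,\theta/\hat p)$ and update $t,t_0,\Lambda$.

**Forming stars.** Call a two-vertex component of $H$ a *pair*, and give it size $l=1$. In each larger component, two-color a spanning tree chosen from $H$ alone. Take the larger color class as the $l\ge2$ *leaves* of a *star*, and one vertex $o$ of the other color as its *center*. Lemma 1 gives $z_{ov}$ for every leaf $v$.

A star is *small* if $l\le l_0:=A/t_0$, and *large* otherwise. Among pairs, small stars and large stars, keep only the type with the greatest total weight $W=\sum_j\psi_t(l_j)$.

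**Thinning.** We use rejection sampling, as in cost-sensitive learning [11].

- *Pairs.* Retain the pair $uv$ with probability $|z_{uv}|$, with labels $(1,\operatorname{sign}z_{uv})$. Let $\hat q^2$ be the retained fraction and set $h=t/(2\hat q)$.
- *Small stars.* Retain each leaf $v$ with probability $|z_{ov}|$, with label $\operatorname{sign}z_{ov}$. Let $\hat q^2$ be the retained fraction of all leaves and set $h=t/(2\hat q)$.
- *Large stars.* Remove the leaf $v^*$ with the largest $|z_{ov}|$, breaking ties by independent uniform marks. Retain each other leaf with probability $|z_{ov}/z_{ov^*}|$, with label $\operatorname{sign}z_{ov}$. Let $N_j$ be the number retained in star $j$. Take the largest $r$ for which the stars with $N_j\ge rl_j$ have total weight at least $W/2$. Keep only these stars and the first $\lceil rl_j\rceil$ retained leaves of each. Set $h=t/\sqrt{8r}$.

**Forming blocks.** From each resulting group of $N\ge2$ points, form $\lfloor N/(2k)\rfloor$ blocks of $2k$ points, where $k=\min\{\lfloor N/2\rfloor,\lfloor h^{-2}\rfloor\}$. Compute $\hat\mu$ as in Section 5.1.

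For a symmetric loss, let $\hat g$ maximize $\hat\mu(b_g)$. Otherwise, let $\tilde q^2$ be the average of $|z|$ over a maximum matching of $\Gamma$, and let $\hat g$ minimize

$$
\hat R(g)=\frac1{|V|}\sum_va_g(x_v)-\frac{\tilde q}2\,\hat\mu(b_g).\tag{4}
$$

### 5.3 Estimation Error Bound

**Theorem 2.** Let $(\mathcal G,\ell)$ have complexity $d$, and let $n_{\rm eff}(\Gamma,t,\delta)\ge C_*\Lambda$. Suppose that $\ell$ is symmetric or that $\Gamma$ has at least $L/\epsilon^2$ disjoint edges. For every distribution with $\pi_+-\pi_-\ge\theta$, with probability at least $1-2\delta$,

$$
R(\hat g)-R(g^*)\le C\epsilon.
$$

If $\mathbb P(m(x)=0)=0$, the hypothesis on $n_{\rm eff}$ can be weakened to $I(\Gamma,t)\ge C_*\Lambda$.

For symmetric losses, Theorems 1 and 2 characterize worst-case learnability on every graph, up to constant factors in $\epsilon,\theta,L$ and the threshold. If the posterior is almost never exactly $1/2$, any connected graph with at least $C_*\Lambda+1$ vertices suffices.

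### 5.4 Analysis with Disjoint Pairs

For disjoint pairs, we can go directly to thinning. Then every $k_j=1$ and $T(\lambda b)=\lambda^2T(b)$. The factor $\hat\lambda$ cancels from $\hat\mu$, so the learner needs none of $\epsilon,\theta,\delta,d$. Its error is governed by

$$
\rho=\frac{\sup_{b\in\mathcal B}|\mathbb E[m(x)b(x)]|}{\mathbb E|m(x)|}.
$$

**Theorem 3.** Let $\Gamma$ consist of $n$ disjoint edges, let $(\mathcal G,\ell)$ have complexity $d$, and put $\theta=\pi_+-\pi_->0$. With probability at least $1-\delta$,

$$
R(\hat g)-R(g^*)\le\frac C\rho\sqrt{\frac{d+L}n}+Cq\rho\,\mathbf 1\{n\rho^2\theta^2<CL\}.
$$

Since $\rho\ge\theta/q$, the right side is always $O\big(\frac q\theta\sqrt{(d+L)/n}\big)$. This recovers (1), with an extra factor $q\le1$ and without knowledge of the prior.

Under the 0-1 loss, $\rho=1$ if $\mathcal G$ contains the Bayes classifier. Then $O(\Lambda)$ disjoint pairs suffice, however large the Bayes error is. Hard similarity labels require $\Omega(\Lambda/t^2)$ disjoint pairs in the same situation (see the end of Appendix B).

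## 6 Optimal Selection of Data Pairs

Reusing an instance can be costly, or undesirable for privacy. We therefore allow each instance to occur in at most $D$ pairs.

Let $n^*_D$ be the least number of edges in a graph of maximum degree at most $D$ with the following property. For every $(\mathcal G,\ell)$ of complexity $d$, some learner has estimation error at most $\epsilon$ with probability at least $1-\delta$, under every distribution with $\pi_+-\pi_-\ge\theta$.

**Theorem 4.** For integers $d,D\ge1$ and for $\epsilon\le1/40$, $\theta\le1/4$, $\delta\le1/256$,

$$
n_D^*\asymp\Big(\frac{d+L}{\epsilon^2}+\frac L{\theta^2}\Big)\Big(1+\frac1{D^2\max\{\epsilon,\theta\}^2}\Big).
$$

An optimal graph consists of $O(L/\epsilon^2)$ isolated edges and disjoint copies of one graph: a clique on $l\asymp\min\{D,1/t\}$ vertices, each carrying $l$ pendant leaves.

The case $D=1$ gives the exact order $\Lambda/t^2$ for the setting of [1]. The cost then falls as $D^{-2}$ until $D\asymp1/t$.

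Without a degree constraint, take $\theta\asymp\sqrt{L/n}$ and $\epsilon\asymp\sqrt{(d+L)/n}$. This yields one graph with at most $n$ edges, and one learner, for which

$$
R(\hat g)-R(g^*)\lesssim\sqrt{\frac{d+L}n}\qquad\text{whenever}\quad\pi_+-\pi_-\ge C\sqrt{L/n}.
$$

## 7 Conclusion

The cost of nearly balanced classes in Sconf learning depends on how the pairs overlap. Site percolation measures this dependence, and a suitable graph reduces the cost to an additive $O(\ln(1/\delta)/\theta^2)$ confidences.

Our results concern exact confidences and statistical efficiency. We make no claim about running time or annotation noise. The lower bounds are worst-case over models of a given complexity. For nonsymmetric losses, graphs without a large matching remain to be characterized.

## Appendix A. Proof of Lemma 1

Independence gives $z_{uv}=\mathbb E[y_uy_v\mid x_u,x_v]=m(x_u)m(x_v)$. Identity (3) follows from $\ell(g,y)=a_g-yb_g/2$ and $\mathbb E[mb]=qQ[b]$. Along an odd path, alternately multiplying and dividing the edge values cancels every interior factor. ∎

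## Appendix B. Proof of Theorem 1

We first bound the information in one component.

**Lemma 3.** Observe $k+1$ independent signs up to a common flip. Consider two vectors of means $(m_i)$ and $(m'_i)$, bounded in absolute value by $\tau\le1/2$, with $|m_i-m_i'|\le\Delta$. The Kullback–Leibler divergence between the two laws of the observation is at most $C\psi_\tau(k)\Delta^2$.

*Proof.* For $k=0$, the observation is trivial. If $k\tau^2\ge1$, reveal the signs. The divergence is then at most $\frac43(k+1)\Delta^2$.

Otherwise, represent the observation by a uniformly flipped sign vector. Its density relative to the uniform law is

$$
\tfrac12\prod_i(1+m_iy_i)+\tfrac12\prod_i(1-m_iy_i)=\sum_{|S|\text{ even}}\ \prod_{i\in S}m_iy_i.
$$

By the AM–GM inequality, this is at least $(1-\tau^2)^{(k+1)/2}\ge e^{-2}$. Parseval's identity gives

$$
\mathrm{KL}\le\chi^2\le e^2\sum_{j\ge2}\binom{k+1}jj^2\tau^{2j-2}\Delta^2\lesssim k^2\tau^2\Delta^2.\qquad∎
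$$

**An auxiliary experiment.** By hypothesis, there is $p\in[t,1]$ for which $I(\Gamma_p,t/p)<cp^2\Lambda$ has probability $\delta'>\delta$. Draw $\xi$ uniformly from $\{\pm1\}^d$, and consider the following cells.

| Cell | Mass | Mean $\bar m_\xi$ | Classifier $g_\xi$ |
|---|---|---|---|
| $*$ | $1-p$ | $0$ | $1$ |
| $0$ | $p/2$ | $\theta/(2p)$ | $1$ |
| $(i,u)\in[d]\times\{\pm1\}$ | $p/(4d)$ | $\epsilon\xi_iu/(2p)$ | $\xi_iu$ |

The model $\{g_\xi\}$ satisfies (2) by the Cauchy–Schwarz inequality. Assign a cell independently to each vertex. Set $y_v=0$ in cell $*$, and otherwise draw a sign $y_v$ with mean $\bar m_\xi$. Reveal the cells and the products $y_uy_v$ on edges.

The vertices outside $*$ induce a copy of $\Gamma_p$, independent of $\xi$. Condition on a realization with $I(\Gamma_p,t/p)<cp^2\Lambda$, and let $P_\xi$ be the law of the data. Define $P_0$ by setting $\xi=0$.

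Each component reveals its signs up to a flip. Hence Lemma 3, applied conditionally on the cells, gives

$$
\mathrm{KL}(P_\xi\|P_0)\le Cc\Lambda\epsilon^2,\qquad\mathrm{KL}(P_\xi\|P_{-\xi})\le Cc\Lambda t_0^2.
$$

For the second bound, note that the means $\bar m_{-\xi}$ and $-\bar m_{-\xi}$ generate the same law. They differ from $\bar m_\xi$ by at most $\epsilon/p$ and $\theta/p$, respectively.

Say that an estimate $\hat\xi$ *fails* if it differs from $\xi$ in at least $d/4$ coordinates. Take $c$ small and distinguish two cases.

- Suppose $d/\epsilon^2\ge24L/t_0^2$. Then $d\ge24$, and the first divergence is at most $d/32$. A fixed guess succeeds with probability at most $e^{-d/8}$. Fano's inequality bounds the success probability by $(d/32+\ln2)/(d/8)<1/2$.
- Otherwise $\Lambda t_0^2\le26L$, and the second divergence is at most $L/2$. No estimate succeeds for both $\xi$ and $-\xi$. By the Bretagnolle–Huber inequality, the average failure probability is at least $\frac14e^{-L/2}\ge\delta$.

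Removing the conditioning, every estimate fails with probability at least $\delta\delta'>\delta^2$.

**Passing to exact confidences.** We simulate label noise by deterministic labels on a large domain, as in [12]. An instance is a cell together with an identifier in $\mathbb N$, which the model ignores. Draw the identifier uniformly from $[M]$.

Put $m=0$ on cell $*$. Elsewhere, draw a table of independent values $m(x)\in\{\pm1\}$ with means $\bar m_\xi$. As $M\to\infty$, the sampled identifiers are distinct with probability tending to one. On this event, the Sconf data have the law of the auxiliary experiment, augmented by uninformative identifiers.

Given $\xi$ and the sampled entries, the other entries remain independent. By Chebyshev's inequality, every learner therefore satisfies

$$
R(\hat g)-R(g_\xi)=\tfrac12\mathbb E_x[\bar m_\xi(g_\xi-\hat g)]+o_{\mathbb P}(1).
$$

Let $\bar g$ be the cell average of $\hat g$, and set $\hat\xi_i=\operatorname{sign}(\bar g(i,1)-\bar g(i,-1))$, with ties broken arbitrarily. Every cell contributes nonnegatively to the main term, and each wrong coordinate contributes at least $\epsilon/(8d)$. Failure thus makes this term at least $\epsilon/32$.

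Finally, $\mathbb E_xm=\theta/4+O_{\mathbb P}(M^{-1/2})$. Mix in one extra instance with mass $M^{-1/4}$, and choose its value of $m$ to make the mean exactly $\theta/4$. With probability tending to one, that value lies in $[-1,1]$ and the extra instance is not sampled. Risks change by $o(1)$.

Since $R(g^*)\le R(g_\xi)$, averaging over $\xi$ and the table for large $M$ yields the required distribution. ∎

For $p=1$, the auxiliary experiment is learning from hard similarity labels, with Bayes classifier $g_\xi$. Disjoint pairs have $I(\Gamma,t)=nt^2$, which proves the comparison in Section 5.4.

## Appendix C. Proof of Lemma 2

Call an event *likely* if its probability, under the current conditioning, is at least $1-\delta/20$. Note that $\ln(40/\delta)\le3L$. This proof uses seven likely events.

Put $\mathcal F=\{\lambda b:0\le\lambda\le1,\ b\in\mathcal B\}$. We start with a weighted form of (2).

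**Lemma 4.** Let $Z_i$ be independent random signed measures with $\|Z_i\|_{\rm TV}\le\omega_i$. Let $\phi_i$ be 1-Lipschitz on $[-1,1]$, with $\phi_i(0)=0$. Then

$$
\sup_{f\in\mathcal F}\Big|\sum_i\int\phi_i(yf(x))\,d(Z_i-\mathbb EZ_i)\Big|
$$

has mean at most $C\sqrt d\,\|\omega\|_2$, and is likely at most $C\sqrt{d+L}\,\|\omega\|_2$.

*Proof.* We use Pisier's argument that equal-norm type 2 implies type 2 (see [13]). Fix points $x_i$. Apply (2) to the law that picks $x_i$ with probability $\omega_i^2/\|\omega\|_2^2$, multiply by $\sqrt k$, and let $k\to\infty$. The finite-dimensional central limit theorem and uniform integrability give

$$
\mathbb E\sup_g\sum_iG_i\,\omega_i\,\ell(g(x_i),y)\le\sqrt d\,\|\omega\|_2
$$

for independent standard Gaussians $G_i$. Replacing $G_i$ by $\sigma_i$ costs a factor $\sqrt{\pi/2}$. Inserting absolute values costs a factor two and an additive $\|\omega\|_2$. Taking differences of losses, adjoining $1$, and scaling by $\lambda$ preserve the order of the bound.

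The contraction principle [14, Theorem 4.12] states that 1-Lipschitz maps vanishing at zero increase an expected absolute Rademacher supremum by at most a factor two. Hence, for all fixed $(x_i,y_i)$,

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\sigma_i\omega_i\phi_i(y_if(x_i))\Big|\lesssim\sqrt d\,\|\omega\|_2.
$$

Each realization of $Z_i$ is an average of measures $\pm\omega_i\delta_{(x,y)}$. Symmetrization and Jensen's inequality now bound the mean, and McDiarmid's inequality bounds the tail. ∎

**Setup.** Since $k_j^2\le h^{-4}\le K/C_0$, the three families exist. Within each family, the $k_j^2$-weighted root mean square of the $\beta_j$ is at most $2\beta$.

We have $|\Phi_j|\le\sqrt e$ and $\mathbb E\Phi_j(f)=\varphi_{k_j}(Q_j[f])$, where

$$
\varphi_k(u)=\operatorname{Im}(1+\mathrm iu/\sqrt k)^k=(1+u^2/k)^{k/2}\sin\big(k\arctan(u/\sqrt k)\big).
$$

This function is odd and satisfies

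$$
|\varphi_k'|\le\sqrt{ek}\ \text{ on }[-1,1],\qquad\varphi_k(u)\ge\tfrac12\sqrt k\,u\ \text{ on }[0,k^{-1/2}].\tag{5}
$$

Let $C_1$ be a large universal constant. Until the last paragraph, assume $\gamma\ge\max\{h,C_1\eta\}$. The implicit constants in Steps 1–3 do not depend on $C_0$ or $C_1$.

Choose a dyadic $\lambda_0\in(h/(2\gamma),h/\gamma]$, and put $\mathcal F_0=\lambda_0\mathcal F$. For $f\in\mathcal F_0$,

$$
|Q[f]|\le h,\qquad|(Q_j-Q)[f]|\le\lambda_0\beta_j,\qquad\lambda_0\beta\le h/C_1.\tag{6}
$$

**Step 1.** By (5), (6) and Minkowski's inequality,

$$
\tfrac12|Q[f]|-4h/C_1\le\sqrt{\mathbb ET(f)}\le2|Q[f]|+4h/C_1\qquad(f\in\mathcal F_0).\tag{7}
$$

We claim that, likely,

$$
\sup_{\mathcal F_0}|T-\mathbb ET|\le C\sqrt{(d+L)/K}\le h^2/200.\tag{8}
$$

Write $\Phi_j=e^{\zeta_j}\sin\alpha_j$, where

$$
\alpha_j=\sum_{i\in A_j}\arctan\frac{y_if(x_i)}{\sqrt{k_j}},\qquad\zeta_j=\frac12\sum_{i\in A_j}\ln\Big(1+\frac{f(x_i)^2}{k_j}\Big)\in[0,\tfrac12].
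$$

Thus $\Phi_j\Phi'_j$ is a $C$-Lipschitz function of $(\alpha_j,\zeta_j,\alpha'_j,\zeta'_j)$. For $C$-Lipschitz maps $F_j$ on Euclidean space, the vector contraction inequality [15] states

$$
\mathbb E\sup_f\sum_j\sigma_jF_j(v_j(f))\le\sqrt2\,C\ \mathbb E\sup_f\sum_{j,i}\sigma_{ji}v_{ji}(f).
$$

Symmetrize over blocks, drop absolute values using $0\in\mathcal F_0$, and apply this inequality. To bound the mean in (8), it then suffices to show

$$
\mathbb E\sup_{\mathcal F_0}\Big|\sum_j\sigma_jk_j\zeta_j\Big|+\mathbb E\sup_{\mathcal F_0}\Big|\sum_j\sigma_jk_j\alpha_j\Big|\lesssim\sqrt{dK}.
$$

For the first term, the map $u\mapsto\frac k2\ln(1+u^2/k)$ is 1-Lipschitz on $[-1,1]$. Apply Lemma 4 with $Z_j=\sigma_j\sum_{i\in A_j}\delta_{(x_i,y_i)}$.

For the second term, let $\phi_j(u)=\sqrt{k_j}\arctan(u/\sqrt{k_j})$. Given $\sigma$, Lemma 4 with weight $\sqrt{k_j}$ on each point bounds the contribution of $\alpha_j-\mathbb E\alpha_j$ by $C\sqrt{dK}$. The map $\chi_j(u)=\sqrt{k_j}(\phi_j(u)-u)$ is also 1-Lipschitz on $[-1,1]$, and

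$$
k_j\mathbb E\alpha_j=k_j^{3/2}Q[f]+k_j^{3/2}(Q_j-Q)[f]+k_j\int\chi_j(yf(x))\,dQ_j.
$$

By (6) and Lemma 4, the Rademacher sums of these three terms have expected suprema at most

$$
h\Big(\sum_jk_j^3\Big)^{1/2},\qquad C\lambda_0\Big(d\sum_jk_j^3\beta_j^2\Big)^{1/2},\qquad C\sqrt{dK}.
$$

Each is $O(\sqrt{dK})$, because $k_j\le h^{-2}$ and $\lambda_0\beta\le h$. Changing one point of block $j$ changes $T$ by at most $2e\sqrt{k_j}/K_1$. McDiarmid's inequality now proves (8).

Some $b\in\mathcal B$ has $|Q[\lambda_0b]|>h/2$. By (7) and (8), it has $T(\lambda_0b)\ge h^2/100$, so $\hat\lambda\le\lambda_0$. Applying (7) and (8) to $\hat f\in\mathcal F_0$ gives

$$
h/30\le|Q[\hat f]|\le h.\tag{9}
$$

**Step 2.** Condition on $J_1$. Write $\Phi_j=\Phi_j(\hat f)$ and $\kappa=K_2^{-1}\sum_{J_2}k_j^{3/2}\Phi_j$. By (5), (6) and (9), $|\mathbb E\kappa|\ge h/60-4h/C_1$. By Hoeffding's inequality, likely $|\kappa-\mathbb E\kappa|\lesssim\sqrt{L/(Kh^2)}\le h/\sqrt{C_0}$. Hence $|\kappa|\ge h/100$. Next,

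$$
\begin{aligned}
K_2\big(M(b)-\kappa Q[b]\big)={}&\sum_{J_2}\sqrt{k_j}\,\Phi_j\big(S'_j(b)-k_jQ_j[b]\big)\\
&+\sum_{J_2}k_j^{3/2}(\Phi_j-\mathbb E\Phi_j)(Q_j-Q)[b]\\
&+\sum_{J_2}k_j^{3/2}(\mathbb E\Phi_j)(Q_j-Q)[b].
\end{aligned}
$$

We bound the three sums uniformly in $b$.

- Given the first halves, Lemma 4 shows that the first sum is likely $O(\sqrt{(d+L)K})$. At $b=1$, Hoeffding's inequality gives the likely bound $O(\sqrt{LK})$.
- By Lemma 4, the second is likely $O(\sqrt{(d+L)K}\,\beta/h)=O(Kh\beta)$.
- Since $|\mathbb E\Phi_j|\le\sqrt{ek_j}(h+\lambda_0\beta_j)$, the third is $O(Kh\beta+K\lambda_0\beta^2)=O(Kh\beta)$.

Therefore

$$
\|M/\kappa-Q\|\le C\eta,\qquad|M(1)/\kappa-Q[1]|\le C\eta_0.\tag{10}
$$

For large $C_0$, this gives $\operatorname{sign}M(1)=\operatorname{sign}\kappa$. For large $C_1$, it gives $|Q[w]|\ge\gamma-2C\eta\ge\gamma/2$.

**Step 3.** Condition on $J_1$ and $J_2$, and put $\bar u=\sqrt{\mathbb EU}$. Then $\big|\bar u-|Q[w]|\big|\le2\beta$. Let $e_j,e'_j$ be the centered versions of $S_j(w),S_j'(w)$. We have

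$$
K_3(U-\bar u^2)=\sum_{J_3}k_jQ_j[w](e_j+e'_j)+\sum_{J_3}e_je'_j.
$$

By Hoeffding's inequality, the first sum is likely $O(\bar u\sqrt{KL}/h)$. The variables $e_j,e'_j$ are independent and sub-Gaussian with variance proxy $k_j$. Thus, for $|\lambda|k_j\le1/2$,

$$
\mathbb E\exp(\lambda e_je_j')\le\mathbb E\exp(\lambda^2k_je_j^2/2)\le(1-\lambda^2k_j^2)^{-1/2}\le\exp(\lambda^2k_j^2).
$$

Taking $\lambda=\pm\sqrt{L/K}$ shows that the second sum is likely $O(\sqrt{KL})$. Consequently,

$$
|U-\bar u^2|\lesssim(\bar u+h)\eta_0.\tag{11}
$$

As $\bar u\ge\gamma/4\ge h/4$, we get $|\hat u-\bar u|\lesssim\eta_0$. Since $w$ maximizes $|M|$ and the sign is correct,

$$
\|\hat\mu-M/\kappa\|=\big|\hat u-|M(w)/\kappa|\big|\lesssim\eta.
$$

Together with (10), this proves the lemma in the present case.

**The remaining case.** Suppose $\gamma<\max\{h,C_1\eta\}$. Inequality (11) holds for any fixed $w$, so likely $\hat u\lesssim\bar u+h+\eta_0$. Hence $\|\hat\mu-Q\|\le\hat u+\gamma\lesssim\gamma+h+\eta$. If $\gamma<h$, this is $O(h+\eta)$. Otherwise $h\le\gamma<C_1\eta$, and it is $O(\eta)$. ∎

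## Appendix D. Proof of Theorem 2

The main task is to prove

$$
q\,\|\hat\mu-Q\|\lesssim\epsilon.\tag{12}
$$

This is immediate if $q\le\epsilon$. Since $q\ge\theta$, we may assume $q\ge t$.

**Reduction to $m\ne0$.** Put $p=\mathbb P(m(x)\ne0)\ge q$. Apart from isolated vertices, $H$ is distributed as $\Gamma_p$. So $\hat p\ge p$ with probability at least $1-\delta$. When $p=1$, this needs only $I(\Gamma,t)\ge C_*\Lambda$.

Condition on a set $\{v:m(x_v)\ne0\}$ for which $\hat p\geq p$. Its instances are i.i.d. from the marginal conditioned on $m\neq0$. This leaves $Q$ unchanged and replaces $q$ by $q/p$. The learner divides $\epsilon$ and $\theta$ by $\hat p\ge p$, so (12) for the new parameters implies (12) for the old ones. After renaming, we may assume

$$
m\ne0,\qquad q\ge t,\qquad Q[1]\ge\theta/q,\qquad I(H,t)\ge C_*\Lambda.
$$

A component with $k+1$ vertices has $l\ge k/2$. Hence $W\ge C_*\Lambda/12$, and in particular $Wt_0^2\ge C_*L/12$. We first take $A\ge200$ large, and then $C_*$ large in terms of $A$.

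A retained group of size $N\ge2$ contributes between $\psi_h(N)/12$ and $\psi_h(N)/2$ to $Kh^2$. For each type, we show that at most three likely events imply

$$
h\le t/q,\qquad Kh^2\gtrsim q^2W,\qquad Kh^4\gtrsim t^2W,\qquad q\beta\lesssim t_0/A+\sqrt{L/W},\tag{13}
$$

with constants independent of $A$ and $C_*$.

**Pairs.** There are $W/t^2$ pairs, each retained with probability $q^2$. Given the retained set, its points with their true signs are i.i.d. from $Q$, so $\beta=0$. By Chernoff's bound, $K$ is likely within a factor two of $q^2W/t^2\geq W$. Then $t/(4q)\le h\le t/q$ and $Kh^2\gtrsim W$, which gives (13).

**Small stars.** Given the centers and the retained set, the retained leaves with their true signs are i.i.d. from $Q$. Again $\beta=0$.

Let $c_j$ be the value of $|m|$ at center $j$. Given $c_j$, the retained count $N_j$ is binomial with $l_j$ trials and mean $\nu_j=l_jc_jq$. Since

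$$
q\sum_jl_j/l_0\ge Wt_0^2/A,\qquad q^2\sum_jl_j\ge Wt_0^2,
$$

Chernoff's bound applies first to $\sum_jl_jc_j$ and then, conditionally, to $\sum_jN_j$. On two likely events, it gives $q/2\le\hat q\le2q$. Hence $t/(4q)\le h\le t/q$.

Put $Y_j=\psi_{t/q}(\min\{N_j,l_0q\})\mathbf 1\{N_j\ge2\}$, and note that $l_0q\ge\max\{2,\nu_j\}$. If $\nu_j\ge2$, then $N_j\ge\lfloor\nu_j\rfloor$ with probability at least $1/2$. If $\nu_j<2$, splitting the trials into two parts of size at least $l_j/3$ gives $\mathbb P(N_j\ge2\mid c_j)\ge\nu_j^2/36$. In either case,

$$
\mathbb E[Y_j\mid c_j]\gtrsim\psi_{t/q}(\nu_j)=l_jc_jq\min\{1,l_jt^2c_j/q\}.
$$

Since $\mathbb E[c_j\mathbf 1\{c_j\ge q/2\}]\ge q/2$, it follows that $\mathbb EY_j\gtrsim q^2\psi_t(l_j)$.

The $Y_j$ are independent and bounded by $l_0q$, and $q^2W/(l_0q)\ge Wt_0^2/A$. By Chernoff's bound, likely $\sum_jY_j\gtrsim q^2W$. As $Kh^2\gtrsim\sum_jY_j$, this proves (13).

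**Large stars.** Rank the leaves by $|m|$ and then by their uniform marks. Let $\tau_j$ be the conditional probability that a fresh leaf outranks the removed leaf of star $j$. The $\tau_j$ are independent, and $\mathbb P(\tau_j>u)=(1-u)^{l_j}$.

Given the removed leaf, the others are i.i.d., conditioned to rank below it. Each is retained with probability at least $q-\tau_j$. Given also the retained set, the retained leaves are i.i.d. from a law $Q_j$. This law is obtained from $Q$, extended by the mark, by conditioning away an event of probability at most $\tau_j/q$. Thus $\beta_j\le2\tau_j/q$.

Write $\psi_j=\psi_t(l_j)\le l_j$ and $F_j=\mathbf 1\{N_j<ql_j/8\}$. Separating the event $\tau_j>q/2$ and using Chernoff's bound gives $\mathbb EF_j\le2e^{-ql_j/32}$. Since $ql_j\ge A$,

$$
\mathbb Ee^{q\psi_jF_j/64}\le1+2e^{-ql_j/64}\,\frac{q\psi_j}{64}\le e^{q\psi_j/256}.
$$

Therefore $\mathbb P(\sum_j\psi_jF_j\ge W/2)\le e^{-qW/256}$. So likely $r\ge q/8$, and then $h\le t/\sqrt q\le t/q$.

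Each kept star has $rl_j\ge2$ and $\psi_h(\lceil rl_j\rceil)\asymp r\psi_j$. Hence

$$
Kh^2\asymp rW\gtrsim q^2W,\qquad Kh^4\asymp t^2W,\qquad q^2\beta^2\lesssim\frac1W\sum_j\psi_j\tau_j^2.
$$

The variable $l_j\tau_j$ is stochastically dominated by a standard exponential. Thus

$$
\mathbb Ee^{\psi_j\tau_j^2/2}\le1+\tfrac12\psi_j\,\mathbb E\big[\tau_j^2e^{l_j\tau_j/2}\big]\le1+8\psi_j/l_0^2.
$$

By Markov's inequality, likely $\sum_j\psi_j\tau_j^2\lesssim W/l_0^2+L$. This proves (13).

**Applying Lemma 2.** In each case, the block sizes, the laws $Q_j$ and $h$ are fixed by the stated conditioning. The observed labels equal the true signs up to one flip per block. By (13) and the choice of $A$ and $C_*$,

$$
Kh^4\ge C_0(d+L),\qquad C_0\eta_0\le\theta/q\le Q[1],\qquad\eta\le\epsilon/q.
$$

If $\gamma<h$, then $\theta/q\le\gamma<t/q$, so $t=\epsilon$ and $h\le\epsilon/q$. Lemma 2 now gives (12).

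**The risk bound.** Return to the original parameters. For a symmetric loss, $a_g$ is constant, and (3) bounds the estimation error by $q\|\hat\mu-Q\|$.

For a general loss, let $\nu$ be the size of the matching. The values $|z|$ on it are independent, lie in $[0,1]$, and have mean $q^2$. By Bernstein's inequality, likely $|\tilde q^2-q^2|\lesssim q\sqrt{L/\nu}+L/\nu$, so $|\tilde q-q|\lesssim\sqrt{L/\nu}$.

By (2) and McDiarmid's inequality, the first term of (4) likely has uniform error $O(\sqrt{(d+L)/|V|})$. Therefore

$$
R(\hat g)-R(g^*)\le2\sup_g|\hat R(g)-R(g)|\lesssim\sqrt{\frac{d+L}{|V|}}+\sqrt{\frac L\nu}+q\|\hat\mu-Q\|.\tag{14}
$$

This is $O(\epsilon)$, since $|V|\ge C_*\Lambda$ and $\nu\ge L/\epsilon^2$. The total failure probability is at most $\delta+\delta/2+5\delta/20<2\delta$. ∎

## Appendix E. Proof of Theorem 3

Here $\gamma=\rho\le1$ and $\beta=0$. By (14), it suffices to bound $q\|\hat\mu-Q\|$. If $nq^2\le C(d+L)$, the trivial bound $2q$ is enough.

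Otherwise, the number $K$ of retained pairs is likely at least $nq^2/2\ge12$. The estimator does not depend on $h$, so we analyze it with $h=\rho$. Suppose that

$$
K\rho^4\ge C_0(d+L)\qquad\text{and}\qquad n\rho^2\theta^2\ge2C_0^2L.
$$

Then Lemma 2 applies, and it gives $q\|\hat\mu-Q\|\lesssim\rho^{-1}\sqrt{(d+L)/n}$.

If either condition fails, Hoeffding's inequality shows that likely $U\le\rho^2+C\sqrt{L/K}$. Hence

$$
q\|\hat\mu-Q\|\le q(\hat u+\rho)\le2q\rho+C\rho^{-1}\sqrt{L/n}.
$$

If the first condition fails, then $q\rho\lesssim\rho^{-1}\sqrt{(d+L)/n}$. If the second fails, the indicator term of the theorem covers $2q\rho$. ∎

## Appendix F. Proof of Theorem 4

**Lower bound.** We show that a graph with $n$ edges and maximum degree at most $D$ has

$$
n_{\rm eff}\le32\,n\min\{1,D^2t^2\}.\tag{15}
$$

Since $n_{\rm eff}\le n$, we may assume $t\le p:=1/(2D)$.

The sum of $(|F|-1)^2$ over the components $F$ of $\Gamma_p$ is at most the number of surviving directed self-avoiding paths of positive length. The expectation of this number is at most

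$$
\sum_{j\ge1}2nD^{j-1}p^{j+1}=4np^2.
$$

Thus $p^{-2}\,\mathbb EI(\Gamma_p,t/p)\le16nD^2t^2$, and Markov's inequality gives (15). Now apply Theorem 1 and (15) with parameters $(40\epsilon,4\theta,\sqrt\delta)$.

**Upper bound.** Put $l=\min\{\lfloor(D+1)/2\rfloor,\lfloor1/t\rfloor\}$. Take $B=\lceil C\Lambda/(l^4t^2)\rceil$ disjoint copies of an $l$-clique with $l$ pendant leaves at each vertex. The maximum degree is $2l-1\le D$. Since $lt\le1$,

$$
B\ge Bl^2t^2\ge C\Lambda t^2\ge CL.
$$

Fix $p\in[t,1]$. In one copy, let $X$ count the pendant edges whose two endpoints survive, and put $\nu=\mathbb EX=l^2p^2$. All these edges lie in one component, so the copy contributes at least $\psi_{t/p}(X)$ to $I(\Gamma_p,t/p)$.

Separating equal, adjacent and disjoint pairs of edges gives $\mathbb EX^2\le\nu+\nu^{3/2}+\nu^2$. There are two cases.

- If $\nu\ge1$, the Paley–Zygmund inequality gives $\mathbb P(X\ge\nu/2)\ge1/12$. Each such copy contributes at least $\nu l^2t^2/4$. By Chernoff's bound, there are at least $B/24$ of them with probability at least $1-\delta$.
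- If $\nu<1$, then $\mathbb P(X\ge1)\ge\nu/3$. Each such copy contributes at least $t^2/p^2\ge l^2t^2$. Since $B\nu\ge CL$, there are at least $B\nu/6$ of them with probability at least $1-\delta$.

In both cases, $I(\Gamma_p,t/p)\ge p^2Bl^4t^2/96$ with probability at least $1-\delta$. Hence $n_{\rm eff}\ge C_*\Lambda$ for large $C$.

Add $\lceil L/\epsilon^2\rceil$ isolated edges. The resulting graph satisfies the hypotheses of Theorem 2 for every loss, and its number of edges is

$$
O\big(\Lambda/(l^2t^2)\big)=O\big(\Lambda(1+(Dt)^{-2})\big).
$$

Running this construction with $(\epsilon/C,\theta,\delta/2)$ completes the proof. ∎
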